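# Sensing with Peak-Limited Random Signals: When Pilots and PSK Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symbol-unaware integrated sensing and communications (ISAC) over scalar Rayleigh fading, with a coherent communication receiver and the per-symbol sensing metric $I(S;V)$. The role of time sharing in this model is known for BPSK. Here the input may have any distribution that meets a peak constraint. We first determine when pilots are used, at every SNR. If the sensing link is stronger, an optimal scheme of rate $R$ sends pilots for exactly the fraction $(1-R/R_2)^+$ of the time, where $R_2$ is the BPSK rate. If the communication link is stronger, no optimal scheme of positive rate sends pilots. We then find the entire capacity–sensing region when the sensing link is stronger and its SNR is below an absolute constant. The boundary is a polygon with infinitely many vertices, and the $M$th vertex is achieved only by uniform $M$-PSK. Time sharing is therefore necessary at all but countably many optimal points. For constant-modulus inputs and a stronger sensing link, all but finitely many of these edges are optimal at every SNR. The thresholds in the last two results are not explicit.

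## I. Introduction

In ISAC, one signal both carries data and probes a random state. If the sensing receiver knows the transmitted symbols, sensing acts as a cost on the input [2]–[4]. The optimal waveforms found in [5], for example, randomize their direction uniformly and adjust only their power. A passive or bistatic receiver does not know the symbols. One line of work lets it decode part of the message, with exact results for degraded and additive Gaussian channels [6]–[8]. Geng and Zhang [1] instead consider a receiver that works symbol by symbol, and measure sensing by $I(S;V)$. They show that the achievable region is obtained by time sharing between input distributions. For BPSK over Rayleigh fading, they prove that alternating between a pilot and equiprobable data beats biasing the symbols exactly when the sensing link is stronger.

That analysis fixes the constellation. It leaves open whether pilots remain useful when the constellation is free, and which signals are then optimal. The obstacle is that one must maximize a difference of two mutual informations over all laws on a disk. The problem is not concave, so the first-order conditions that determine peak-limited capacity [9], [10] cannot certify a solution.

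We give two answers. Theorem 1 determines the use of pilots among all peak-limited inputs, at every pair of SNRs. Theorems 2 and 3 show that, with a stronger sensing link, the optimal signals are the uniform PSK constellations of orders $1,2,3,\dots$, with time sharing between consecutive orders. We prove this for the whole peak-limited boundary at low SNR. At arbitrary SNR we prove it for the first edge, and for all sufficiently high orders among constant-modulus inputs. PSK is known to achieve capacity with a phase-quantized output, where the quantizer fixes the order [11]. Here there is no quantizer and no constraint on the number of points, yet every order appears.

Theorem 1 rests on a comparison between the minimum mean-square error (MMSE) of a bounded input and that of BPSK. It is a counterpart of the single-crossing comparison with Gaussian inputs in [12], and we combine it with the likelihood-ratio averaging used in [1]. For higher orders we approximate the gap to capacity by a quadratic form in the trigonometric moments of the input, in the spirit of moment matching [13]. We control the error well enough to identify the maximizers exactly.

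## II. System Model

The communication and sensing observations are
$$
Y=HX+N_1,\qquad V=SX+N_2,\qquad |X|\le 1 .
$$
Here $H\sim\mathcal{CN}(0,\rho_c)$, $S\sim\mathcal{CN}(0,\rho_s)$ and $N_1,N_2\sim\mathcal{CN}(0,1)$, with $\rho_c,\rho_s>0$. These variables are i.i.d. over time, and independent of each other and of $X$. The communication receiver knows $H$. Logarithms are natural.

**Definition 1.** A *mode* is a law $\mu$ of $X$ on the closed unit disk. Its performance is $R(\mu)=I(X;Y|H)$ and $D(\mu)=I(S;V)$. It is *constant-modulus* if $|X|=1$, and a *pilot* if $X$ is deterministic. A *schedule* is a finite list of modes with positive time fractions, and its pair $(R,D)$ is the corresponding average. The region $\mathcal C$ consists of the nonnegative pairs dominated by the pair of some schedule. A schedule is *optimal* if its pair is Pareto-optimal in $\mathcal C$.

**Remark 1.** This is the single-letter region of [1, Theorem 1] with the disk as input alphabet. As in [1], the sensing metric gives no credit for decoding across symbols.

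Let $\Gamma$ be exponential with mean $\rho$, let $Z\sim\mathcal{CN}(0,1)$, and define
$$
F(\mu,\rho)=I(X;\sqrt\Gamma X+Z\,|\,\Gamma).
$$
This function is rotation invariant and weakly continuous in $\mu$. We have $R(\mu)=F(\mu,\rho_c)$ and $D(\mu)=h(V)-h(N_2)-F(\mu,\rho_s)$. The Gaussian bound on $h(V)$ gives
$$
D(\mu)\le \log(1+\rho_s\mathbb E|X|^2)-F(\mu,\rho_s), \tag{1}
$$
with equality for constant-modulus modes. With $D_{\max}=\log(1+\rho_s)$, the sensing loss therefore satisfies
$$
L(\mu)\triangleq D_{\max}-D(\mu)\ge F(\mu,\rho_s), \tag{2}
$$
with equality exactly for constant-modulus modes.

Let $\nu_M$ be uniform on the $M$th roots of unity, and let $\nu_\infty$ be uniform on the circle. "$M$-PSK" means any rotation of $\nu_M$. Thus 1-PSK is a full-power pilot, and BPSK means 2-PSK. Write $R_M,D_M,L_M$ for the values of $R,D,L$ at $\nu_M$.

## III. Pilot Time Sharing at Every SNR

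Let $m_\mu(\gamma)$ be the MMSE of $X\sim\mu$ given $\sqrt\gamma X+Z$.

**Lemma 1.** *If the mode $\mu$ is neither a pilot nor BPSK, then $m_\mu(\gamma)/m_{\nu_2}(\gamma)$ is strictly increasing in $\gamma>0$.*

The proof is in Appendix A.

**Theorem 1.** *The following statements hold over all peak-limited modes.*

- *(a) If $\rho_c<\rho_s$, every schedule satisfies*
$$
R\le \frac{R_2}{L_2}\,(D_{\max}-D),
$$
*with equality exactly when all its modes are 1-PSK or BPSK. An optimal schedule of rate $R$ spends the fraction $(1-R/R_2)^+$ of the time on pilots. If $R\le R_2$, it spends the rest on BPSK.*
- *(b) If $\rho_c=\rho_s$, then $R+D\le D_{\max}$, with equality exactly when all modes are constant-modulus.*
- *(c) If $\rho_c>\rho_s$, no optimal schedule of positive rate contains a pilot.*

*Proof.* Part (b) is (2). For the other parts, the identity $\frac{d}{d\gamma}I(X;\sqrt\gamma X+Z)=m_\mu(\gamma)$ of [14] gives
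$$
F(\mu,\rho)=\int_0^\infty e^{-\gamma/\rho}\,m_\mu(\gamma)\,d\gamma. \tag{3}
$$
Let $\lambda^*$ be the supremum of $R(\mu)/L(\mu)$ over modes that are not pilots.

*An optimal schedule that has $R>0$ and contains a pilot satisfies $R/L=\lambda^*$.* Its pilots have full power, since otherwise $D$ could be increased. Suppose that some mode $\mu'$ has $R(\mu')/L(\mu')>R/L$. Multiply all non-pilot time fractions by $1-\varepsilon$, add $\mu'$ with fraction $\varepsilon R/R(\mu')$, and adjust the pilot time. For small $\varepsilon$ this is feasible. It preserves $R$ and decreases $L$, which contradicts optimality.

(a) By (3), $F(\mu,\rho)/F(\nu_2,\rho)$ is the mean of $m_\mu/m_{\nu_2}$ under the density proportional to $e^{-\gamma/\rho}m_{\nu_2}(\gamma)$. These densities increase strictly with $\rho$ in the likelihood-ratio order. Lemma 1 and (2) now give
$$
\frac{R(\mu)}{R_2}<\frac{F(\mu,\rho_s)}{L_2}\le \frac{L(\mu)}{L_2}
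$$
unless $\mu$ is a pilot or BPSK. This proves the bound, its equality case, and $\lambda^*=R_2/L_2$. Time sharing between 1-PSK and BPSK attains the bound at every $R\le R_2$, so the optimal schedules at these rates are as stated. For $R>R_2$ equality is impossible, so an optimal schedule contains no pilot.

(c) For a mode that is not a pilot, $m_\mu$ is strictly decreasing. By (3), so is $F(\mu,\rho)/\rho$. Hence $R(\mu)/L(\mu)<\rho_c/\rho_s$. The mode equiprobable on $e^{\pm i\theta}$ has $F(\mu,\rho)=F(\nu_2,\rho\sin^2\theta)\sim\rho\sin^2\theta$ as $\theta\to0$. Thus $\lambda^*=\rho_c/\rho_s$, and no schedule of positive rate attains it. ∎

**Remark 2 (SIMO).** For general fading, the weight in (3) is $\Pr(\Gamma>\gamma)$. The proof uses only (2) and strict monotonicity of the ratio of the two weights. It therefore covers the i.i.d. SIMO model of [1], with $n_c,n_s$ antennas and $D_{\max}=n_s\log(1+\rho_s)$. Part (a) holds if $n_c\le n_s$ and $\rho_c\le\rho_s$, with at least one inequality strict. Part (c) holds under the reverse ordering.

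## IV. Geometry of the Optimal Boundary

### A. The PSK Polygon

*Edge $M$* is the segment from $(R_M,D_M)$ to $(R_{M+1},D_{M+1})$. We call it *exact* for a class of modes if $R_{M+1}>R_M$, $D_{M+1}<D_M$, and every mode in the class satisfies
$$
R(\mu)+\lambda_M D(\mu)\le R_M+\lambda_M D_M,\qquad \lambda_M=\frac{R_{M+1}-R_M}{D_M-D_{M+1}}, \tag{4}
$$
with equality only for $M$-PSK and $(M+1)$-PSK. An exact edge lies on the optimal boundary for that class. Its interior points are reached only by time sharing between these two constellations.

**Theorem 2.** *There are numbers $\varrho_M\in(0,\infty]$, with $\varrho_1=\infty$ and $\varrho_M\to\infty$, such that edge $M$ is exact for constant-modulus modes whenever $\rho_c<\rho_s<\varrho_M$. In particular, for every $\rho_c<\rho_s$, all but finitely many edges are exact for constant-modulus modes.*

**Theorem 3.**

- *(a) There is an absolute constant $\rho_0>0$ such that, if $\rho_c<\rho_s<\rho_0$, every edge is exact for all peak-limited modes. The slopes $\lambda_M$ decrease strictly to zero, and*
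$$
\mathcal C=\{(R,D)\in\mathbb R_+^2:\ R+\lambda_MD\le R_M+\lambda_MD_M\ \text{ for all } M\ge1\}. \tag{5}
$$
*The only Pareto-optimal points reachable without time sharing are $(R_M,D_M)$, $1\le M\le\infty$.*
- *(b) If $\rho_c<\min\{\rho_s,1/2\}$, all but finitely many edges are exact for all peak-limited modes.*

Thus the pilot–BPSK chord of [1] is the first edge of an infinite polygon. The edges shrink quickly: for fixed $M$, the proof gives $R_{M+1}-R_M\sim\rho_c^M$ as $\rho_c\to0$.

### B. Reduction to the Circle and to One SNR

**Lemma 2.** *If $\lambda>0$ and $\lambda\rho_s^2<\rho_c(1-2\rho_c)$, then $R(\mu)+\lambda D(\mu)$ attains its maximum over all modes, and every maximizer is constant-modulus.*

The proof is in Appendix B. On the circle, we compare two SNRs by differentiating in the SNR. Define
$$
G_M(\rho)=F(\nu_{M+1},\rho)-F(\nu_M,\rho),\qquad 
T_M(\mu,\rho)=\frac{F(\mu,\rho)-F(\nu_M,\rho)}{G_M(\rho)}.
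$$

**Proposition 1.** *Consider a sequence of pairs $(M,\rho)$, with $M\ge2$ and $\rho$ bounded, along which either*

- *(I) $M\to\infty$, or*
- *(II) $M$ is constant and $\rho\to0$.*

*From some point on, $G_M(\rho)>0$, and $\partial_\rho T_M(\mu,\rho)>0$ for every constant-modulus $\mu$ other than $M$-PSK and $(M+1)$-PSK. Moreover, for fixed $\rho$, $G_M(\rho)^{1/M}$ converges to a positive limit that is strictly increasing in $\rho$.*

The proof is in Appendices C and D.

*Proof of Theorem 2.* Theorem 1(a) lets us take $\varrho_1=\infty$. For $M\ge2$, let $\varrho_M$ be the supremum of those $r$ for which both strict inequalities of Proposition 1 hold on all of $0<\rho<r$. Case II gives $\varrho_M>0$, and case I gives $\varrho_M\to\infty$. If $\rho_c<\rho_s<\varrho_M$, then $T_M(\mu,\rho_c)<T_M(\mu,\rho_s)$ except at the two PSK modes. Since equality holds in (2), this is (4) with its equality case. ∎

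*Proof of Theorem 3.* The last statement of Proposition 1 gives $\lambda_M=G_M(\rho_c)/G_M(\rho_s)\to0$. Part (b) then follows from Theorem 2 and Lemma 2.

For (a), take $\rho_0=\min\{1/4,\inf_M\varrho_M\}>0$. Applying (4) to $\nu_{M+2}$ shows that $\lambda_{M+1}<\lambda_M$. The derivative formula at the start of Appendix A gives $1-2\gamma\le m_{\nu_2}(\gamma)\le1$. By (3), $R_2\le\rho_c$ and $L_2\ge\rho_s(1-2\rho_s)$. Hence
$$
\lambda_M\rho_s^2\le\lambda_1\rho_s^2\le\frac{\rho_c\rho_s}{1-2\rho_s}<\frac{\rho_c}{2}<\rho_c(1-2\rho_c).
$$
Lemma 2 therefore extends every edge to all modes. Finally, $\nu_M\to\nu_\infty$ weakly and $\lambda_M\to0$. So the right side of (5) is the downward closure of the polygon together with its limit $(R_\infty,D_\infty)$, and this set is achievable. ∎

### C. The Phase Channel

We now put $\partial_\rho T_M$ in the form used in the appendices. Let $X=e^{i\theta}$ with $\theta\sim\mu$. Write $c_k=\int e^{-ik\theta}d\mu$ and $r_k=I_k(\kappa)/I_0(\kappa)$, where $I_k$ and $K_k$ denote modified Bessel functions. Let $\phi$ be the phase of $\sqrt\Gamma X+Z$, and put $\kappa=2\sqrt\Gamma\,|\sqrt\Gamma X+Z|$.

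The pair $(\Gamma,\kappa)$ is independent of $\theta$. Given this pair and $\theta$, the phase $\phi$ has density $e^{\kappa\cos(\phi-\theta)}/I_0(\kappa)$ relative to the uniform law. Averaging over $\theta$ gives the density
$$
f(\phi)=1+\sum_{k\ne0}c_kr_ke^{ik\phi}.
$$
Write $\langle\cdot\rangle$ for the uniform average over $\phi$. From now on $\mathbb E$ averages over $\kappa$. Then
$$
F(\mu,\rho)=F(\nu_\infty,\rho)-\mathbb E\,\mathcal E(\mu),\qquad \mathcal E(\mu)=\langle f\log f\rangle\in[0,2\kappa].
$$

Given $\Gamma=\gamma$, the density of $\kappa$ is $\frac{\kappa}{2\gamma}e^{-\gamma-\kappa^2/4\gamma}I_0(\kappa)$. Its unconditional density is therefore
$$
w(\kappa)=\rho^{-1}\kappa I_0(\kappa)K_0(a\kappa),\qquad a=\sqrt{1+1/\rho}.
$$
With $z=a\kappa$ and $\ell=zK_1(z)/K_0(z)$, we have $\rho\,\partial_\rho\log w=\ell/(2+2\rho)-1$. When $G_M>0$, the quotient rule gives
$$
\partial_\rho T_M(\mu,\rho)=\frac{\mathcal J(\nu_M)-\mathcal J(\mu)}{2\rho(1+\rho)G_M},\qquad 
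\mathcal J(\mu)=\mathbb E[(\ell-\zeta)\mathcal E(\mu)], \tag{6}
$$
where $\zeta$ is the unique number for which $\mathcal J(\nu_M)=\mathcal J(\nu_{M+1})$. We must show that these two constellations are the only maximizers of $\mathcal J$.

## V. Conclusion

Among all peak-limited inputs, a stronger sensing link calls for pilots exactly below the BPSK rate. A stronger communication link excludes them at every positive rate. At low SNR with a stronger sensing link, the whole optimal boundary consists of time sharing between consecutive PSK orders.

Our thresholds come from a limiting argument, and we have not computed them. We conjecture that $\varrho_M=\infty$ for every $M$, but have proved this only for $M=1$. The shape of the boundary when the communication link is stronger also remains open.

## Appendix A. Proof of Lemma 1

Identify $\mathbb C$ with $\mathbb R^2$ and put $t=2\gamma$. An equivalent observation is $O=tX+\sqrt t\,Z_0$, with $Z_0$ standard normal in $\mathbb R^2$. For $\Sigma=\operatorname{Cov}(X|O)$, we have $m_\mu=\mathbb E\operatorname{tr}\Sigma$ and $\partial_tm_\mu=-\mathbb E\operatorname{tr}\Sigma^2$ (see [15], and [12, Proposition 9] for the scalar case).

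Let $X'$ be a conditionally independent copy of $X$ given $O$. When $X\ne X'$, put $e=(X-X')/|X-X'|$. Then
$$
m_\mu=\tfrac12\mathbb E|X-X'|^2,\qquad -\partial_tm_\mu=\tfrac12\mathbb E\big[|X-X'|^2\,e^{\mathsf T}\Sigma e\big]. \tag{7}
$$
Let $u(y)=\int \exp(x\cdot y-t|x|^2/2)\,d\mu(x)$. Given $(X,X')=(x,x')$ with $x\neq x'$, Bayes' rule shows that $O$ has density proportional to
$$
\exp\big(-|y-t(x+x')|^2/2t\big)\big/u(y).
$$
Write $O=t(x+x')+y_\perp+se$ with $y_\perp\perp e$, and condition also on $y_\perp$. Then $s$ has density proportional to $\exp(-s^2/2t-\Phi(s))$, where $\Phi$ is $\log u$ along this line. Denote averages under this density by $[\,\cdot\,]$. We have
$$
\Phi''=e^{\mathsf T}\Sigma e>0,\qquad \Phi''+\Phi'^2=\mathbb E[(e\cdot X)^2|O]\le1. \tag{8}
$$
Integration by parts gives $[\Phi'']=[\Phi'^2]+[s\Phi']/t$ and $1=[s\Phi']+[s^2]/t$. Therefore
$$
2[\Phi'']=[\Phi''+\Phi'^2]+\frac1t-\frac{[s^2]}{t^2}. \tag{9}
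$$

For BPSK, equality holds in the last bound of (8), and $\Phi=\log\cosh s$ up to a constant. We claim that this choice of $\Phi$ also minimizes $[s^2]$. By likelihood-ratio comparison of the laws of $|s|$, it suffices to show that
$$
\cosh s\,\big(e^{-\Phi(s)}+e^{-\Phi(-s)}\big)
$$
is nondecreasing for $s>0$. Its derivative has the sign of
$$
e^{-\Phi(s)}p+e^{-\Phi(-s)}q,\qquad p=\tanh s-\Phi'(s),\quad q=\tanh s+\Phi'(-s). \tag{10}
$$
By (8), $\psi(s)=\operatorname{artanh}\Phi'(s)-s$ is nonincreasing. Hence
$$
\Phi'(s)-\Phi'(-s)\le\tanh(\psi(s)+s)-\tanh(\psi(s)-s)\le2\tanh s,
$$
which says that $p+q\ge0$.

If $p,q\ge0$, then (10) is nonnegative. If $p<0$, then $\psi>0$ on $[-s,s]$, so $\Phi'>\tanh$ there and $\Phi(s)>\Phi(-s)$. The negative term in (10) then has the smaller weight, and (10) is positive. The case $q<0$ is symmetric. This proves the claim.

By (9), $[\Phi'']$ is at most its BPSK value. By (7), that value is $-\partial_t\log m_{\nu_2}$. Averaging in (7) gives
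$$
-\partial_t\log m_\mu\le-\partial_t\log m_{\nu_2}.
$$
Equality forces equality in (8), so $X=\pm e$ almost surely and $\psi$ is constant. If that constant is nonzero, (10) is positive and the comparison of $[s^2]$ is strict. Thus equality holds only for BPSK. ∎

## Appendix B. Proof of Lemma 2

By (1), the weakly continuous functional
$$
\mathcal L(\mu)=F(\mu,\rho_c)-\lambda F(\mu,\rho_s)+\lambda\log(1+\rho_s\mathbb E|X|^2)
$$
is at least $R+\lambda D$, with equality on constant-modulus modes. It suffices to show that every maximizer $\mu$ of $\mathcal L$ is constant-modulus.

Let $p_\gamma$ be the output density under $\mu$ at SNR $\gamma$. Put $\iota_\rho(x)=-\mathbb E\log p_\Gamma(\sqrt\Gamma x+Z)$. Differentiating $\mathcal L$ toward point masses shows that $\mu$ is supported on the points of the disk that maximize
$$
\Psi(x)=\iota_{\rho_c}(x)-\lambda\iota_{\rho_s}(x)+\frac{\lambda\rho_s|x|^2}{1+\rho_s\mathbb E|X|^2}.
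$$
The Laplacian of $\log p_\gamma$ is $-4+4\gamma\operatorname{Var}(X|\text{output})$, and this variance lies in $[0,1]$. Hence $\rho-2\rho^2\le\frac14\Delta\iota_\rho\le\rho$, and
$$
\tfrac14\Delta\Psi\ge\rho_c-2\rho_c^2-\lambda\rho_s+\frac{\lambda\rho_s}{1+\rho_s}>0.
$$
So $\Psi$ has no interior maximum. ∎

## Appendix C. Estimates for the Phase Channel

Fix an upper bound $\bar\rho$ for $\rho$. Positive constants $c,C$ may change from line to line. They depend on $\bar\rho$ and, in case II, on $M$.

### A. Moments

Amos's bounds [16] state that, for $k\ge0$ and $q_k=I_{k+1}(\kappa)/I_k(\kappa)$,
$$
\operatorname{arsinh}(k/\kappa)\le-\log q_k\le\operatorname{arsinh}((k+1)/\kappa). \tag{11}
$$
Thus $q_k\le 1$ is nonincreasing in $k$, and $r_{j+k}\le r_jr_k$. Also $z\le\ell\le z+\frac12$. Indeed, integration by parts in $K_j(z)=\int_0^\infty e^{-z\cosh s}\cosh js\,ds$ gives
$$
z(K_1-K_0)=\tfrac12\int_0^\infty e^{-z\cosh s}\operatorname{sech}^2(s/2)\,ds .
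$$

For $k\ge1$, define
$$
A_k=\mathbb E\,r_k^2,\qquad \mathbb E_k[\,\cdot\,]=\mathbb E[r_k^2\,\cdot\,]/A_k,\qquad \ell_k=\mathbb E_k\ell .
$$
Define $\vartheta>0$ by $2\cosh\vartheta=a+1$, and put $\alpha=e^{-2\vartheta}$ and $\sigma=a/\sinh\vartheta$. Then $\alpha$ is strictly increasing in $\rho$, with $\alpha\asymp\rho$ and $\alpha\le1-c$. Also $1<\sigma\le C$.

**Lemma 3.** *The following hold uniformly in $\rho\le\bar\rho$.*

- *(i) There are $C_0\ge1$ and $\eta_0>0$ such that $\mathbb E_ke^{\eta z}\le e^{C_0\eta k}$ for all $k\ge1$ and $0\le\eta\le\eta_0$. In particular, $\mathbb E_kz\le C_0k$.*
- *(ii) As $k+1/\rho\to\infty$, we have $A_{k+1}/A_k\sim\alpha$ and $\ell_{k+1}-\ell_k\sim\sigma$.*

*Proof.* The identity $\kappa I_k'/I_k=k+\kappa q_k$ and (11) give $\kappa I_k'/I_k=\sqrt{k^2+\kappa^2}+O(1)$. The density $\pi_k\propto\kappa K_0(a\kappa)I_k^2/I_0$ of $\kappa$ under $\mathbb E_k$ therefore satisfies
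$$
\kappa\,\partial_\kappa\log\pi_k=2\sqrt{k^2+\kappa^2}-(a+1)\kappa+O(1). \tag{12}
$$
The right side is at most $2k+C-cz$. So $z$ is dominated in the likelihood-ratio order by a Gamma variable of shape $2k+C+1$ and rate $c$. This proves (i).

For (ii), first let $k\to\infty$. Put $v=\log(\kappa\sinh\vartheta/k)$. By (12), the log-density of $v$ has derivative $k\chi(v)+O(1)$, where
$$
\chi(v)=\frac{2}{\sinh\vartheta}\Big(\sqrt{\sinh^2\vartheta+e^{2v}}-e^v\cosh\vartheta\Big).
$$
We have $\chi(0)=0$, $\chi'(0)=-2\tanh\vartheta$ and $\chi'(v)\le-2e^v\tanh(\vartheta/2)$. Moreover, $\chi''$ is uniformly bounded near zero.

Consider the density of $y=\sqrt k\,v$, divided by its value at zero. It equals $\exp(-y^2\tanh\vartheta+o(1))$ on compact sets, and it is at most $C\exp(-c\min\{y^2,\sqrt k|y|\})$ everywhere. Hence $y$ has bounded exponential moments, mean $o(1)$, and variance $(2\tanh\vartheta)^{-1}+o(1)$.

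Now $\ell=k\sigma e^v+O(1)$, and (11) gives $-\log q_k=\operatorname{arsinh}(e^{-v}\sinh\vartheta)+O(1/k)$. Thus, in $L^2(\pi_k)$,
$$
\frac{\ell-k\sigma}{\sqrt k}=\sigma y+o(1),\qquad \sqrt k\Big(\frac{q_k^2}{\alpha}-1\Big)=2y\tanh\vartheta+o(1).
$$
The claims follow from $A_{k+1}/A_k=\mathbb E_kq_k^2$ and $\ell_{k+1}-\ell_k=\operatorname{Cov}_k(\ell,q_k^2)/\mathbb E_kq_k^2$.

It remains to treat fixed $k$ and $\rho\to0$. Use $I_k(z/a)\sim(z/2a)^k/k!$, dominated convergence, and
$$
\int_0^\infty z^{2k+1}K_0(z)\,dz=4^kk!^2,\qquad \int_0^\infty z^{2k+2}K_1(z)\,dz=(2k+2)\,4^kk!^2 .
$$
This gives $A_k\sim\rho^k$ and $\ell_k\to2k+2$. Since $\alpha\sim\rho$ and $\sigma\to2$, part (ii) holds here too. ∎

### B. Linearization

Put $\delta_0=1/(4C_0)$. Fix $\eta\in(0,1)$ so small that
$$
8\eta\le\eta_0,\qquad 32C_0\eta\le\delta_0\sqrt\eta,\qquad 8\eta a\le a-1\quad\text{for all }\rho\le\bar\rho.
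$$
Define $\tau>0$ by $\cosh\tau=1+\eta a$, and put $\tau_0=\sqrt\eta$. Then $\tau\ge\tau_0$ and $e^{-2\tau}\asymp\rho$. Since $\sinh(\vartheta/2)\ge2\sinh(\tau/2)$, we also have $\vartheta-\tau\ge c$.

By Lemma 3(ii), $A_{k+1}/A_k\le e^{-2\tau}$ unless $k+1/\rho\le C$. In that exceptional range $\tau$ is bounded and $A_{k+1}\le A_k$. Hence
$$
A_k\le CA_je^{-2\tau(k-j)}\qquad(k\ge j\ge1). \tag{13}
$$
The generating function $\sum_{k\in\mathbb Z}I_ke^{\tau k}=e^{\kappa\cosh\tau}$ and the bound $e^\kappa/I_0\le C\sqrt{1+\kappa}$ give
$$
\sum_{k\ge0}e^{\tau k}r_k\le Ce^{2\eta z}. \tag{14}
$$

We now work along a sequence as in Proposition 1. Say that $\mu$, which may vary along the sequence, has *order $N$* if
$$
|c_k|\le Ce^{-\tau(N-k)}\qquad\text{for all }k\ge1.
$$
Every $\mu$ has order 1. The laws $\nu_M,\nu_{M+1},\nu_\infty$ have every order $N\le M$. In case I we take $N=\lceil\delta_0M\rceil$. In case II we take $N=1$ or $N=M$.

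**Lemma 4.** *Let $\mu$ have order $N$, let $m\in\{M,M+1,\infty\}$, and let $|U(\kappa)|\le C(M+z)$. Put $d_k=c_k(\mu)-c_k(\nu_m)$ and, for finite $m$, $\epsilon=\int(1-\cos m\theta)\,d\mu$. Then*
$$
\mathbb E[U(\mathcal E(\mu)-\mathcal E(\nu_m))]=-2\epsilon\big(A_m\mathbb E_mU+O(e_m)\big)+\sum_{k\ge1}\big(A_k\mathbb E_kU+O(e_k)\big)|d_k|^2,
$$
*where the first term is absent for $m=\infty$. The errors satisfy*
$$
e_k=o(1)\,A_ke^{\tau_0(k-M)^+}\quad\text{uniformly in }k. \tag{15}
$$
*Except in case II with $N=1$, they also satisfy $e_M=o(A_{M+1})$.*

*Proof.* Let $f$ and $g$ be the phase densities of $\mu$ and $\nu_m$. Put $h=f-g$, so that
$$
\mathcal E(\mu)-\mathcal E(\nu_m)=\langle h\log g\rangle+\mathrm{KL}(f\|g).
$$
By (14), the quantities $\|f-1\|_\infty$, $\|g-1\|_\infty$ and $r_M$ are all at most $\delta=Ce^{-\tau N+2\eta z}$.

For finite $m$, the nearest PSK point gives $g\ge m^{-1}e^{-\kappa(1-\cos(\pi/m))}$. In both cases I and II, eventually $1-\cos(\pi/m)\le\eta a$. Thus
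$$
e^{2\eta z}\delta^2/\min g\le C\,\Xi,\qquad \Xi\triangleq Me^{-2\tau N+7\eta z}. \tag{16}
$$
This also holds for $m=\infty$, where $g=1$.

*The linear term.* Let $m$ be finite, and write $\log g=\sum_ls_le^{ilm\phi}$. Then
$$
\langle h\log g\rangle=-2\sum_{l\ge1}s_lr_{lm}\int(1-\cos lm\theta)\,d\mu,
$$
and the $l$th integral is at most $l^2\epsilon$.

Put $v=g-1$. By (14) and $r_{j+k}\le r_jr_k$, we have $\|v\|_\infty\le Cr_me^{2\eta z}$. The Fourier coefficient of $v^2$ at frequency $m$ is $2\sum_{l\ge1}r_{lm}r_{(l+1)m}\le r_m\delta^2$. Since $|\log g-v+v^2/2|\le|v|^3/\min g$, we get $s_1=r_m(1+O(\Xi))$.

For $l\ge2$, the bound $|\log g-v|\le v^2/\min g$ gives $|s_l|\le2\delta^2/\min g$. Also $\sum_{l\ge2}l^2r_{lm}\le Cr_m^2e^{2\eta z}$. Therefore
$$
\langle h\log g\rangle=-2\epsilon r_m^2\,(1+O(\Xi)). \tag{17}
$$

*The divergence.* Put $u_s=g+sh-1$, so that $\|u_s\|_\infty\le\delta$ for $s\in[0,1]$. Taylor's formula gives
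$$
\mathrm{KL}(f\|g)=\int_0^1(1-s)\Big\langle h^2\Big(1-u_s+\frac{u_s^2}{1+u_s}\Big)\Big\rangle\,ds .
$$
The first term equals $\frac12\langle h^2\rangle=\sum_{k\ge1}r_k^2|d_k|^2$. The last is at most $\delta^2\langle h^2\rangle/\min g$, because $1+u_s\ge(1-s)g$.

For the middle term, split $h=h_M+\tilde h$, where $h_M$ contains the frequencies $\pm M$. The function $u_s$ has mean zero, and its coefficient at frequency $2M$ has modulus at most $r_{2M}\le\delta^2$. With $\omega=e^{-\tau N/4}$,
$$
|\langle h^2u_s\rangle|\le\delta^2\|h_M\|_2^2+2\delta\|h_M\|_2\|\tilde h\|_2+\delta\|\tilde h\|_2^2\le C\omega\|\tilde h\|_2^2+\frac{C\delta^2}{\omega}\|h\|_2^2 .
$$
Hence
$$
\mathrm{KL}(f\|g)=\sum_{k\ge1}r_k^2|d_k|^2\Big(1+O\big(\omega\mathbf 1_{k\ne M}+\Xi/\omega\big)\Big). \tag{18}
$$

*Averaging.* Lemma 3(i) gives $\mathbb E_k|U|\le C(M+k)$ and
$$
\mathbb E_k[|U|\Xi/\omega]\le CM^2e^{-7\tau N/4+8C_0\eta k}\le CM^2e^{-3\tau N/2}e^{\tau_0(k-M)^+}.
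$$
The last step uses $8C_0\eta\le\tau_0$ and $8C_0\eta M\le\tau N/4+O(1)$. So (17) and (18) give the expansion with
$$
e_M=M^2e^{-3\tau N/2}A_M,\qquad e_k=M^2e^{-\tau N/4}A_ke^{\tau_0(k-M)^+}\quad(k\ne M).
$$
In case I, $N\to\infty$ linearly in $M$. In case II, $\tau\to\infty$. This proves (15). Finally, $A_{M+1}\asymp e^{-2\tau}A_M$, and $M^2e^{-\tau(3N/2-2)}\to0$ in case I and in case II with $N=M\ge2$. ∎

## Appendix D. Proof of Proposition 1

It suffices to argue along subsequences. We may therefore assume that $\alpha\to\alpha_*\in[0,1)$, with $\alpha_*=0$ in case II.

### A. The Value of $\zeta$

Apply Lemma 4 with $\nu_\infty$ as the reference, taking $N=M$ in case II. By (13), the frequencies $k\ge2M$ contribute at most $CMe^{-\tau(M-1)}A_{M+1}=o(A_{M+1})$. So, for $m\in\{M,M+1\}$,
$$
\mathbb E[U\mathcal E(\nu_m)]=A_m\mathbb E_mU+o(A_{M+1}). \tag{19}
$$
Taking $U=1$ gives $G_M\sim(1-\alpha)A_M>0$. With Lemma 3(ii), this also proves $G_M^{1/M}\to\alpha$ for fixed $\rho$.

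Taking $U=\ell-\ell_M$ gives $\mathbb E[U(\mathcal E(\nu_M)-\mathcal E(\nu_{M+1}))]\sim-\sigma A_{M+1}$. Hence
$$
\ell_M-\zeta\sim\frac{\sigma\alpha}{1-\alpha}. \tag{20}
$$
In particular $|\zeta|\le CM$. In case I, $\ell_M\sim\sigma M$, so eventually $\zeta\ge M/2$. Put $b_k=A_k(\ell_k-\zeta)$. By (19) and (20),
$$
\mathcal J(\nu_M)\sim b_M\sim b_{M+1}\sim\frac{\sigma A_{M+1}}{1-\alpha}. \tag{21}
$$

The functional $\mathcal J$ is weakly continuous, so it has a maximizer. For each term of the sequence choose any maximizer $\mu$. By (6), it suffices to show that $\mu$ is eventually $M$-PSK or $(M+1)$-PSK.

### B. A Maximizer Has High Order

*Case I.* We have $\mathcal J(\mu)\ge\mathcal J(\nu_\infty)=0$. Since $\eta y\le e^{\eta y}-1$, this implies
$$
\mathbb E\,\mathcal E(\mu)\le\mathbb E[e^{\eta(\ell-\zeta)}\mathcal E(\mu)].
$$
Pinsker's inequality and the $\chi^2$ bound give $\frac12r_j^2|c_j|^2\le\mathcal E(\mu)\le2\sum_{k\geq1}r_k^2|c_k|^2$ for every $j\ge1$. Put $P=\sup_kA_k|c_k|^2$. Lemma 3(i) yields
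$$
P\le C\sum_{k\ge1}A_k|c_k|^2e^{\eta(C_0k-M/2)}\le Ce^{-\eta M/4}(NP+A_N).
$$
Here we split the sum at $N=\lceil\delta_0M\rceil$, and used $C_0N\le M/4+C_0$ and (13). Thus eventually $P\le A_N$. By (13), $\mu$ has order $N$.

*Case II.* Here $\ell_k-\zeta\to2(k-M)$ for fixed $k$. Lemma 4 with $N=1$ and $m=\infty$, together with (13), gives
$$
0\le\mathcal J(\mu)\le-c\sum_{k<M}A_k|c_k|^2+CA_M .
$$
By (13), $\mu$ has order $M$.

In both cases Lemma 4 now applies to $\mu$ with $e_M=o(A_{M+1})$.

### C. The Quadratic Coefficients

Put $B_k=(b_k+Ce_k)/b_M$, where $C$ bounds the implied constants in Lemma 4 for $U=\ell-\zeta$. We record three properties.

1. $B_M,B_{M+1}\to1$. There is a $\beta\in[0,1)$ such that $\limsup B_{M+j}\le\beta$ for each fixed $j\ne0,1$. In case II, $\beta=0$.
2. $B_k\le Ce^{-c(k-M)}$ for $k\ge M$, and $B_k\le0$ for $k\le M-C$.
3. $\Lambda\triangleq-\max_{1\le k\le(M+1)/2}B_k\to\infty$.

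For property 1, Lemma 3(ii), (20) and (21) give
$$
B_{M+j}\to\beta_j=j\alpha_*^{\,j-1}-(j-1)\alpha_*^{\,j}
$$
when $\alpha_*>0$. We have $\beta_0=\beta_1=1$ and $\beta_{j+1}-\beta_j=-j\alpha_*^{\,j-1}(1-\alpha_*)^2$. So we may take $\beta=\max\{\beta_{-1},\beta_2,0\}<1$. When $\alpha_*=0$, the limits are $1$ for $j=0,1$, zero for $j\ge2$, and $-\infty$ for $j<0$.

Lemma 3 and (20) also give
$$
\ell_k-\zeta\le C(1+k-M)\quad(k\ge M),\qquad \ell_k-\zeta\le C-c(M-k)\quad(k<M).
$$
With (13) and (15), these bounds prove property 2, and property 3 in case I. In case II, property 3 follows from the limits above, because $(M+1)/2<M$.

Consequently, for each sufficiently large fixed $W$ and all $y_k\ge0$,
$$
\sum_kB_k^+y_k\le(1-\beta)(y_M+y_{M+1})+(\beta+o(1))\!\!\sum_{|k-M|\le W}\!\!y_k+C\!\!\sum_{k>M+W}\!\!e^{-c(k-M)}y_k. \tag{22}
$$
All indices here and below are positive unless written otherwise.

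### D. A Maximizer Is Close to PSK

Since $\mathcal J(\mu)\ge\mathcal J(\nu_M)$, Lemma 4 with $m=\infty$ and (21) give
$$
\sum_kB_k|c_k|^2\ge1-o(1). \tag{23}
$$
The sum $\sum_kB_k^+$ is bounded. Property 3 therefore forces
$$
\xi\triangleq\max_{1\le k\le(M+1)/2}|c_k|\to0 .
$$

In case I, the Gram matrix in $L^2(\mu)$ of the functions $e^{ik\theta}$, $|k-M|\le W$, has unit diagonal and off-diagonal entries of modulus at most $\xi$. Hence, for every $\varphi\in L^2(\mu)$,
$$
\sum_{|k-M|\le W}\Big|\int\varphi\,e^{-ik\theta}d\mu\Big|^2\le(1+o(1))\int|\varphi|^2d\mu. \tag{24}
$$
We need (24) only when $\beta>0$, which occurs only in case I.

Put $u=|c_M|^2+|c_{M+1}|^2$. Combining (22), (23) and (24) with $\varphi=1$ gives
$$
1\le(1-\beta)u+\beta+Ce^{-cW}+o(1).
$$
Since $W$ is arbitrary, $\liminf u\ge1$.

Let $p(\theta)=c_Me^{iM\theta}+c_{M+1}e^{i(M+1)\theta}$. Then $\int|1-p|^2d\mu=1-u+O(\xi)$. Thus $u\to1$ and $\|1-p\|_{L^2(\mu)}\to0$. It follows that
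$$
\int(|p|^2-1)e^{-i\theta}d\mu=(u-1)c_1+\bar c_Mc_{M+1}+c_M\bar c_{M+1}c_2\to0,
$$
and so $|c_M||c_{M+1}|(1-|c_2|)\to0$.

If $M\ge3$, then $|c_2|\le\xi$, so $c_Mc_{M+1}\to0$. If $M=2$, the same conclusion follows from $u\to1$. Along a further subsequence, therefore, $|c_m|\to1$ for one choice $m\in\{M,M+1\}$.

### E. A Maximizer Is Exactly PSK

Rotate $\mu$ so that $c_m=1-\epsilon$ is real and positive, with $\epsilon\to0$. Put $d_k=c_k(\mu)-c_k(\nu_m)$. For $k\le(M+1)/2$ we have $d_k=c_k$. Lemma 4, (21) and property 3 give
$$
0\le\frac{\mathcal J(\mu)-\mathcal J(\nu_m)}{b_M}\le-(2-o(1))\epsilon-\Lambda\xi^2+\sum_kB_k^+|d_k|^2. \tag{25}
$$
We bound the last sum by three estimates.

*All frequencies.* Write $k=lm+j$ with $|j|\le m/2$. Then $|c_k-c_j|\le\|e^{ilm\theta}-1\|_{L^2(\mu)}\le l\sqrt{2\epsilon}$. If $j\ne0$, then $|c_j|\le\xi$. Hence
$$
|d_k|\le\xi+(2+|k-M|)\sqrt{2\epsilon}. \tag{26}
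$$

*The window, in case I.* For $|k-M|\le W$, the number $d_k$ differs from $c_k-c_{k-m}$ by at most $\xi$. Applying (24) to $\varphi=1-e^{im\theta}$ gives
$$
\Big(\sum_{|k-M|\le W}|d_k|^2\Big)^{1/2}\le\sqrt{(2+o(1))\epsilon}+\sqrt{2W+1}\,\xi. \tag{27}
$$

*The competing order.* We have $|d_m|=\epsilon$. Let $m'=m\pm1$ be the other element of $\{M,M+1\}$. Then
$$
d_{m'}=\int\cos m\theta\,e^{\mp i\theta}d\mu-i\int\sin m\theta\,e^{\mp i\theta}d\mu .
$$
The first integral has modulus at most $\xi+\epsilon$. For a suitable $\theta_0$, the modulus of the second equals
$$
\int\sin m\theta\,\cos(\theta-\theta_0)\,d\mu\le\sqrt{\epsilon\,(1+|c_2|)},
$$
by the Cauchy–Schwarz inequality. If $m\ge3$, then $c_2=d_2\to0$ by (26). If $m=2$, we use instead $c_3+\bar c_1=2\int\cos2\theta\,e^{-i\theta}d\mu$, which gives $|d_3|\le3\xi+2\epsilon$. In every case,
$$
|d_{m'}|\le3\xi+\sqrt{(1+o(1))\epsilon}. \tag{28}
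$$

Insert (26)–(28) into (22). For any fixed $\varepsilon'>0$, we obtain
$$
\sum_kB_k^+|d_k|^2\le\big(1+\beta+\varepsilon'+CW^2e^{-cW}+o(1)\big)\epsilon+C_{\varepsilon',W}\,\xi^2 .
$$
Since $\beta<1$, we can choose $\varepsilon'$ and $W$ so that the coefficient of $\epsilon$ stays below 2 by a fixed amount. Because $\Lambda\to\infty$, inequality (25) eventually implies
$$
0\le-c\,\epsilon-\xi^2 .
$$
Thus $\epsilon=\xi=0$. By (26), every $d_k$ vanishes, so $\mu=\nu_m$. ∎
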